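# Short proofs for totally-balanced and greedy matrices

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Hoffman, Kolen and Sakarovitch proved that a (0,1)-matrix is totally-balanced if and only if its rows can be permuted to make it greedy. They also proved that a (0,1)-matrix $A$ is greedy if and only if the greedy algorithm solves $\max\{by \mid yA\le c,\ 0\le y\le d\}$ for all $c,d\ge0$ and $b_1\ge\dots\ge b_n\ge0$. In that case the corresponding covering problem has an integer optimal solution whenever $b$ is integer. We give short, self-contained proofs of these results, with their time bound for finding the permutation. The first result follows from one lemma about a growing set of rows and needs no doubly lexical ordering. The second follows from one induction and needs no complementary slackness.

KEY WORDS & PHRASES: *totally-balanced matrices, greedy algorithm, nest row, maximum cardinality search*

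## 1. INTRODUCTION

Let $A$ be an $n\times m$ (0,1)-matrix. We regard a column as the set of rows in which it has a one; equal columns are counted separately. The matrix is *totally-balanced* if it has no $k\times k$ submatrix, $k\ge3$, with distinct columns and exactly two ones in every row and column.

A row is a *nest row* if the columns containing it form a chain under inclusion. The matrix is *greedy* if, for each $i$, row $i$ is a nest row of the submatrix formed by rows $i,\dots,n$. It is in *standard greedy form* if it has no submatrix

$$\begin{bmatrix}1&1\\1&0\end{bmatrix}.\tag{1.1}$$

Excluding (1.1) says that the columns containing row $i$, restricted to rows $i,\dots,n$, increase from left to right. So a matrix in standard greedy form is greedy.

For real vectors $c\ge0$, $d\ge0$ and $b_1\ge\dots\ge b_n\ge0$, consider the dual pair of linear programs

$$\min\{cx+dz \mid Ax+z\ge b,\ x\ge0,\ z\ge0\},\tag{P}$$

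$$\max\{by \mid yA\le c,\ 0\le y\le d\}.\tag{D}$$

The *greedy algorithm* for (D) fixes $y_1,\dots,y_n$ in turn, each at its largest feasible value.

We reprove the two main results of HOFFMAN, KOLEN & SAKAROVITCH [7]. In Section 2 we show that the greedy algorithm solves (D) for all such $b,c,d$ exactly when $A$ is greedy, and that (P) then has an optimal solution which is integer if $b$ is. In Section 3 we show that the totally-balanced matrices are exactly those that can be permuted into standard greedy form, and that they can be recognized and so permuted in $O(nm\min\{n,m\})$ time. For $b=(1,\dots,1)$ the condition on $b$ survives any permutation of the rows. The two results therefore solve the integer version of (P) with this $b$ for every totally-balanced matrix, which is how [7] treats location problems on trees.

The difficulty in the second result is the existence of a nest row, first proved by BROUWER & KOLEN [4]; see also ANSTEE & FARBER [1] and FARBER [5]. The shortest earlier proofs known to us are of two kinds.

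- LUBIW [9], like [7], first shows that the rows and the columns can be ordered lexicographically at the same time. An occurrence of (1.1) is then extended to ever longer sequences of rows and columns, whose pattern of zeros and ones is maintained by induction.
- BRAULT-BARON [3] proves by induction a stronger statement about two nonadjacent nest rows, using a separate theorem on $\alpha$-acyclic hypergraphs. WATANABE [13] has recently followed this proof.

Our proof of the existence of a nest row orders neither rows nor columns and uses no auxiliary theorem. It enlarges a set of rows by one column at a time, and the only thing to check is Lemma 3.2.

Several ingredients come from earlier work. The rule for choosing the column is the maximum cardinality search of TARJAN & YANNAKAKIS [12], changed so that columns containing all remaining rows are passed over. Their analysis for chordal graphs also argues with chordless paths. Convexity defined by such paths, and its connection with total balance, goes back to FARBER & JAMISON [6]. The induction in Section 2 follows the local-ratio method of BAR-YEHUDA & EVEN [2], and its lowering step is a relative of the deletion step of KOLEN [8] (see also MESTRE [10]). The counterexample in Theorem 2.4 and the sorting step in Lemma 3.4 are from [7]; we include their proofs.

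## 2. THE GREEDY ALGORITHM

Put $B=[\,I\ \ A\,]$, $w=(d,c)$ and $u=(z,x)$, and write $B_i$ for row $i$ of $B$. The two problems become

$$\min\{wu\mid Bu\ge b,\ u\ge0\}\quad\text{and}\quad\max\{by\mid yB\le w,\ y\ge0\}.$$

If $A$ is greedy, then so is $B$, since the unit column $\{i\}$ lies in every column containing $i$.

The greedy algorithm can be written as follows, with $w^i$ denoting the costs that remain before step $i$.

ALGORITHM D. Put $w^1=w$. For $i=1,\dots,n$, choose a column $p(i)$ of $B$ containing $i$ for which $w^i_{p(i)}$ is least, and put
$$y_i=w^i_{p(i)},\qquad w^{i+1}=w^i-y_iB_i .$$

Every $w^i$ is nonnegative, so $y$ is feasible. Moreover $w^{i+1}_{p(i)}=0$.

When $A$ is greedy, we obtain a primal solution by going through the rows backwards.

ALGORITHM P. Put $u=0$. For $i=n,\dots,1$, adjust $u$ so that $B_iu=b_i$, as follows.

- If $B_iu<b_i$, raise $u_{p(i)}$.
- If $B_iu>b_i$, list the columns containing $i$ so that their restrictions to rows $i,\dots,n$ increase. Lower their variables in that order, passing to the next one only when the current one is zero.

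EXAMPLE 2.1. Let $A$ have columns $E=\{1,3\}$ and $F=\{1,2,3\}$ with costs 1 and 2, and let $d=(2,2,2)$ and $b=(3,2,2)$. Algorithm D gives $y=(1,1,0)$, and we may take $p(1)=p(3)=E$ and $p(2)=F$. Algorithm P raises $u_E$ to 2, raises $u_F$ to 2, and then lowers $u_E$ to 1. Both solutions have value 5. □

LEMMA 2.2. *Let $A$ be greedy, $c,d\ge0$ and $b_1\ge\dots\ge b_n\ge0$. After Algorithm P has treated row $i$,*

$$B_ku\ge b_k\quad(k\ge i)\qquad\text{and}\qquad w^iu\le\sum_{k\ge i}b_ky_k.\tag{2.3}$$

PROOF. Initially $u=0$, so (2.3) holds for $i=n+1$. Assume it for $i+1$ and consider the treatment of row $i$.

A row $k>i$ can lose coverage only if it belongs to a column whose variable is lowered. In that case it belongs to every column containing $i$ whose variable remains positive, and hence $B_ku\ge B_iu=b_i\ge b_k$.

The value $w^{i+1}u$ does not increase, because $w^{i+1}\ge0$ and the only variable that may be raised has $w^{i+1}_{p(i)}=0$. Therefore
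$$w^iu=w^{i+1}u+y_iB_iu\le\sum_{k>i}b_ky_k+b_iy_i.\qquad\square$$

THEOREM 2.4. *The greedy algorithm solves* (D) *for all $c,d\ge0$ and $b_1\ge\dots\ge b_n\ge0$ if and only if $A$ is greedy. For greedy $A$ and such data, Algorithm P gives an optimal solution of* (P)*, which is integer if $b$ is integer.*

PROOF. Let $A$ be greedy. By Lemma 2.2 with $i=1$, the final $u$ is feasible and $wu\le by$. All feasible pairs $u',y'$ satisfy $by'\le y'Bu'\le wu'$, so $u$ and $y$ are optimal. If $b$ is integer, then every change made to $u$ is integer.

If $A$ is not greedy, there are columns $E,F$ with a common row $i$, and rows $k\in E\setminus F$ and $\ell\in F\setminus E$ with $k,\ell>i$. Take $b=(1,\dots,1)$. Let $d$ be 1 on rows $i,k,\ell$ and 0 elsewhere, and let $c$ be 1 on $E,F$ and 3 elsewhere. The greedy solution has $y_i=1$ and no other nonzero entry, whereas $y_k=y_\ell=1$ gives a feasible solution of value 2. □

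Once the columns of a greedy matrix have been sorted as in Lemma 3.4, the list needed in Algorithm P is simply the left-to-right order in $B$. Both algorithms then take $O(nm)$ arithmetic operations.

## 3. THE TRANSFORMATION TO STANDARD GREEDY FORM

Let $G$ be the bipartite graph in which each column of $A$ is adjacent to the rows it contains. A *hole* is a chordless cycle of length at least six. The matrix $A$ is totally-balanced if and only if $G$ has no hole. Indeed, a hole is a forbidden submatrix. Conversely, a forbidden submatrix induces a disjoint union of cycles, and none has length four because its columns are distinct.

Let $S$ be a set of rows. An *ear* of $S$ is a chordless path in $G$ whose ends are rows of $S$ and which has at least one inner row, but no inner row in $S$. We call $S$ *convex* if it has no ear. A column is *mixed* for $S$ if it contains some, but not all, of the rows outside $S$.

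ALGORITHM N. Put $S=\emptyset$. While some column is mixed for $S$, choose a mixed column $E$ with $|E\cap S|$ largest and replace $S$ by $S\cup E$. When no column is mixed, return any row outside $S$.

Each step enlarges $S$ and leaves a row outside it. So the algorithm returns a row for every matrix with $n\ge1$.

EXAMPLE 3.1. Take the matrix of [7, Example 3.1], whose columns are
$$\{1,2,3\},\ \{1,2,3,5\},\ \{4,5\},\ \{3,4,5,9\},\ \{5,8,9\},\ \{6,7,8,9\},\ \{6,7,8\}.$$
Algorithm N may choose $\{3,4,5,9\}$, then $\{5,8,9\}$, and then $\{1,2,3,5\}$. Rows 6 and 7 remain, and no column is mixed. Both are nest rows. □

LEMMA 3.2. *Let $A$ be totally-balanced and let $S$ be convex. If $E$ is a mixed column with $|E\cap S|$ largest, then $S\cup E$ is convex.*

PROOF. Suppose that $S\cup E$ has an ear $Q$. Its ends are not both in $S$, since $S$ is convex. They are not both in $E$, since $Q$ and $E$ would then form a hole. Thus
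$$Q=(s,F,r,\dots,v),\qquad s\in S\setminus E,\quad v\in E\setminus S,$$
where $r$ is an inner row.

The column $F$ contains $r$ but not $v$, so it is mixed for $S$, and $|F\cap S|\le|E\cap S|$. As $s\in S$ lies in $F\setminus E$, some row $t\in S$ lies in $E\setminus F$.

Take a shortest path from $s$ to $t$ in the connected subgraph induced by $Q$, $E$ and $t$. In this subgraph the only neighbor of $s$ is $F$, and the only other neighbor of $F$ is $r$. So the path passes through $r$. It is chordless, and $s,t$ are its only rows in $S$. Hence it is an ear of $S$, a contradiction. □

THEOREM 3.3. *If $A$ is totally-balanced and $n\ge1$, then Algorithm N returns a nest row.*

PROOF. The empty set is convex, so by Lemma 3.2 the final set $S$ is convex. Suppose that a row $r\notin S$ lies in columns $E$ and $F$, with $s\in E\setminus F$ and $t\in F\setminus E$. Neither column is mixed, so both contain all rows outside $S$. Hence $s,t\in S$, and $(s,E,r,F,t)$ is an ear of $S$, a contradiction. □

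We compare columns *lexicographically*: of two different columns, the larger is the one containing the last row in which they differ.

LEMMA 3.4. *A greedy matrix whose columns are in nondecreasing lexicographic order is in standard greedy form.*

PROOF. In an occurrence of (1.1), let $i$ be the upper row, $E$ the left column and $F$ the right column. On rows $i,\dots,n$ these columns are comparable and $E$ has a row that $F$ lacks, so there $E$ properly contains $F$. Then $E$ is lexicographically larger than $F$, a contradiction. □

THEOREM 3.5. *For an $n\times m$ (0,1)-matrix $A$ the following are equivalent:*

1. *$A$ is totally-balanced;*
2. *some permutation of the rows makes $A$ greedy;*
3. *some permutations of the rows and columns bring $A$ into standard greedy form.*

*In $O(nm\min\{n,m\})$ time one can decide whether these conditions hold and, if they do, find the permutations.*

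PROOF. Assume 1. Put a nest row first, delete it, and repeat. This is possible by Theorem 3.3, since submatrices of $A$ are totally-balanced, and it proves 2. Conversely, consider the first row of a hole under any ordering of the rows. Each of its two columns on the hole contains a later row that the other lacks, so the matrix is not greedy. Thus 1 and 2 are equivalent. Lemma 3.4 shows that 2 implies 3. Finally, 3 implies 2 because a matrix in standard greedy form is greedy, and being greedy does not depend on the order of the columns.

Conditions 1 and 3 are invariant under transposition, so for the time bound we may assume $n\le m$. In Algorithm N we maintain $|E\cap S|$ and $|E\setminus S|$ for every column $E$, at a cost of $O(m)$ for each row entering $S$. There are fewer than $n$ steps, each needing $O(m+n)$ further time. One run therefore takes $O(nm)$ time, and ordering all rows takes $O(n^2m)$ time. A radix sort orders the columns in $O(nm)$ time.

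This procedure can be applied to any (0,1)-matrix, and by the above its output avoids (1.1) if and only if $A$ is totally-balanced. One scan of each pair of rows tests for (1.1), in $O(n^2m)$ time altogether. □

The bound in Theorem 3.5 is that of [7]. Faster algorithms are known, for example that of SPINRAD [11].

We close with a remark that is not needed above. A matrix is *doubly lexical* if its columns are in nondecreasing lexicographic order and the same holds for its transpose. The transformation in [7] produces such a matrix, and its correctness amounts to the following statement, also found in [9]. The argument of Lemma 3.2 proves it as well.

PROPOSITION 3.6. *A doubly lexical totally-balanced matrix is in standard greedy form.*

PROOF. We show by downward induction on $i$ that $S_i=\{i+1,\dots,n\}$ is convex, starting from $S_n=\emptyset$. If $S_i$ is convex, any ear of $S_{i-1}$ has the form $Q=(s,F,r,\dots,i)$ with $r<i<s$. Since $F$ contains $r$ but not $i$, the order of the rows gives a later column $E$ containing $i$ but not $r$.

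If $s\in E$, then $E$ forms a hole with the part of $Q$ from $s$ to the next row in $E$. So $s\in F\setminus E$, and the order of the columns gives a row $t>s$ in $E\setminus F$. As in Lemma 3.2, a shortest path from $s$ to $t$ in the subgraph induced by $Q$, $E$ and $t$ is an ear of $S_i$, a contradiction.

Thus no $S_i$ has an ear of the form $(s,E,i,F,t)$. This says that the matrix is greedy, and Lemma 3.4 applies. □
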